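\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}

\title{Void probability approach to a time elapsed neural model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a spike train built by Ogata's thinning, with a spike at or before
time $0$ and a conditional intensity that is locally integrable in mean.
Chevallier, C\'aceres, Doumic and Reynaud-Bouret proved that the law of its age
is a weak solution of an age-structured equation, whose rate is the conditional
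expectation of the intensity given the age. We give an elementary proof of this
theorem under the same assumptions. The equation is read off from the
probability that a Poisson process leaves a region empty. The proof uses no
martingale, no stochastic integral and no sum over the spikes.
\end{abstract}

\section*{Introduction}

The activity of a neuron is commonly recorded as a spike train, that is, the
list of the times at which it fires. Statisticians describe this list by a point
process, whose firing rate may depend on all the earlier spikes. Population
models, such as the equation (PPS) of Pakdaman, Perthame and Salort \cite{PPS},
retain much less: each neuron is described by its age, the time elapsed since it
last fired.

Chevallier, C\'aceres, Doumic and Reynaud-Bouret connected the two descriptions.
Their main result \cite[Theorem 3.3]{CCDR} concerns a point process built by
thinning, with a finite initial age and an intensity that is locally integrable
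in mean. It says that the law of the age solves a system of (PPS) type, without
any Markov assumption. (The nonlinear system was later obtained as a mean-field
limit in \cite{Che}.) Their proof first derives a random PDE by summing over
the intervals between spikes. Its expectation is then computed by martingale
theory, through a thinning theorem \cite[Theorem B.11]{CCDR} that rests on the
integration theory of marked point processes \cite{Bre}; see also \cite{BM}.
The rate is constructed with Besicovitch's differentiation theorem.

The shortest route to this theorem that we know of in the literature is to
specialize to the age the computation behind Markovian projections
\cite{Gyo}, which is carried out for processes with jumps in
\cite[proof of Theorem 2]{BC} and \cite[proof of Theorem 3.2]{LL}. One writes
It\^o's formula, compensates the jumps and conditions on the current state. A
Radon--Nikodym derivative replaces Besicovitch's theorem, as in Brunick and
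Shreve \cite[Proposition 5.1]{BS}. This computation is brief, but it relies on
three results: the thinning theorem, which identifies the compensator; the
change of variables formula along a path with jumps; and the compensation
formula for predictable integrands.

The purpose of this article is to do without all three. The last spike before
time $t$ is at most $a$ exactly when the interval $(a,t)$ is silent. During a
silence the history does not change, so the intensity follows a curve that is
known at the start. A silence is thus the event that a Poisson process has no
point under a given curve, and its probability is an exponential.
Differentiating this exponential gives the evolution of the distribution
function of the last spike. The PDE is the same identity, written in the age
variable.

The ingredients are classical. The exponential formula for a waiting time is in
\cite[Section 7.2]{DVJ}, and survivor functions indexed by the last spike are a
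standard tool for renewal neurons \cite{GK}. Closest to our argument is Hattori
\cite[Proposition 2]{Hat}, who obtains a differential identity for the
probability of a silence when the intensity is a bounded continuous function of
the time and of the last arrival. An equation for the survival function of the
age also appears in \cite[Section 4.3]{CCDR}, for linear Hawkes processes, as a
consequence of the theorem. Our contribution is to reverse this order: the
survival equation has a direct proof for a general intensity, and it implies the
whole theorem. The construction of the rate is taken from \cite{BS}.

Section \ref{secPPS} recalls the equation and Section \ref{secPP} the point
processes. The results are stated in Section \ref{secMain} and illustrated in
Section \ref{secEx}. All the proofs are in the appendix, where Sections
\ref{appVoid}--\ref{appThm} form the complete proof of the theorem.

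\section{The (PPS) equation and its characteristics}\label{secPPS}

In the model of \cite{PPS}, the density $n(t,s)$ of neurons of age $s$ at time
$t$ satisfies
\[
(\mathrm{PPS})\qquad
\partial_t n+\partial_s n+p(s,X(t))\,n=0,\qquad
n(t,0)=\int_0^\infty p(s,X(t))\,n(t,s)\,\dd s,
\]
where $p$ is a firing rate and $X(t)$ measures the recent activity of the
network. Along a characteristic line, the date $b=t-s$ of the last spike is
constant. We therefore work with this date, and return to the age only at the
end.

Write $D=\partial_t+\partial_s$. We call \emph{test function} any
$\varphi\in C^1(\R_+^2)$ such that $\varphi$ and $D\varphi$ are bounded and
$\varphi(t,\cdot)=0$ for all large $t$. This class contains the class
$C^\infty_{c,b}(\R_+^2)$ used in \cite{CCDR}. Integration along a
characteristic gives
\begin{equation}\label{char}
\int_r^\infty (D\varphi)(t,t-b)\,\dd t=-\varphi(r,r-b)
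\qquad\text{for } r\ge0,\ b\le r.
\end{equation}

\section{Spike trains built by thinning}\label{secPP}

The setting is that of \cite[Section 2]{CCDR}.

\subsection{Intensity, last spike and age}

A point process $N$ is a random locally finite subset of $\R$. Its initial
condition is $N_-=N\cap(-\infty,0]$. We write $T_0=\sup N_-$, and
$T_1<T_2<\cdots$ for the positive points, with $T_i=\infty$ if there are fewer
than $i$ of them. An intensity is given by a measurable function
$\Lambda(t,\xi)\in[0,\infty)$ of a time $t>0$ and a locally finite set $\xi$,
evaluated on the strict past:
\[
\lambda_t=\Lambda\bigl(t,N\cap(-\infty,t)\bigr).
\]
This is the quantity denoted by $\lambda(t,\mathcal F^N_{t-})$ in \cite{CCDR}.
For $t>0$, the last spike and the age are
\[
L_t=\sup\bigl(N\cap(-\infty,t)\bigr),\qquad S_{t-}=t-L_t .
\]
These processes are jointly measurable in time and in the randomness. The two
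assumptions are the following.

\medskip
$(\mathcal A_{T_0})$\quad
\begin{tabular}{|l} $T_0>-\infty$ almost surely.\end{tabular}

\smallskip
$(\mathcal A_{\lambda})$\quad\
\begin{tabular}{|l} $\E\bigl[\int_0^T\lambda_t\,\dd t\bigr]<\infty$ for every
$T>0$.\end{tabular}

\subsection{The thinning construction}\label{secThin}

Let $\Pi$ be a Poisson process of intensity $1$ on $\R_+^2$, independent of
$N_-$. We use two of its defining properties. Its restrictions to disjoint Borel
sets are independent, and for a Borel set $A$ of area $|A|\in[0,\infty]$ the
void probability is
\begin{equation}\label{void}
\P(\Pi\cap A=\emptyset)=e^{-|A|}.
\end{equation}

The thinning algorithm \cite{LS,Oga} starts from $N_-$ and runs through the
positive times from left to right. It adds a spike whenever it meets a point of
$\Pi$ under the current intensity. From now on, $N$ is the point process that
results from it. Thus, almost surely,
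\begin{equation}\label{thin}
N\cap(0,\infty)=\{t>0:\ (t,x)\in\Pi\text{ for some }x\le\lambda_t\}.
\end{equation}
Up to a fixed time $c\ge0$, the algorithm reads only $N_-$ and the points of
$\Pi$ with abscissa at most $c$. Hence
\begin{equation}\label{indep}
N\cap(-\infty,c]\quad\text{is independent of}\quad
\Pi^c:=\Pi\cap\bigl((c,\infty)\times\R_+\bigr).
\end{equation}
Nothing else about the construction is used. In particular, we do not need to
know that $\lambda$ is an intensity of $N$ in the martingale sense. As in
\cite{CCDR}, local finiteness is part of the definition of a point process.
Remark \ref{remExpl} checks that $(\mathcal A_\lambda)$ excludes an explosion of
the algorithm in any case.

\section{From void probabilities to the PDE}\label{secMain}

\subsection{The law of the last spike}

All the probability in the argument is contained in the following lemma. It says
that a silence either still lasts at time $t$, or was broken at an earlier time
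$r$, at rate $\lambda_r$.

\begin{lem}\label{lemVoid}
Let $N$ be built as in Section \ref{secThin}. Let $a\in\R$, $c=\max(a,0)$ and
$t>c$. Then
\begin{equation}\label{silence}
\P(L_t\le a)+\int_c^t\E\bigl[\lambda_r\1_{L_r\le a}\bigr]\dd r=\P(T_0\le a).
\end{equation}
\end{lem}

As $a$ varies, \eqref{silence} is an identity between distribution functions.
The corresponding identity between measures is the following.

\begin{prop}\label{propLast}
Assume moreover $(\mathcal A_{T_0})$ and $(\mathcal A_\lambda)$. For every $t>0$
and every bounded Borel function $f$ on $\R$,
\begin{equation}\label{last}
\E[f(L_t)]=\E[f(T_0)]
+\int_0^t\E\bigl[\lambda_r\bigl(f(r)-f(L_r)\bigr)\bigr]\dd r .
\end{equation}
\end{prop}

\subsection{The system satisfied by the law of the age}

For $t>0$, let $u(t,\dd s)$ be the law of $S_{t-}$, and put
$u(\dd t,\dd s)=u(t,\dd s)\,\dd t$. This is the mean measure of \cite{CCDR}.
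Indeed, that measure is the expectation of $U(t,\dd s)\,\dd t$, where
\begin{equation}\label{Ut}
U(t,\dd s)=\sum_{i\ge0}\1_{T_i<t\le T_{i+1}}\,\delta_{t-T_i}(\dd s),
\end{equation}
and for $t>0$ the only nonzero term of this sum is $\delta_{S_{t-}}$.

\begin{thm}[{\cite[Theorem 3.3]{CCDR}}]\label{thmMain}
Let $N$ be built as in Section \ref{secThin}, and assume $(\mathcal A_{T_0})$ and
$(\mathcal A_\lambda)$. Let $u^{in}$ be the law of $-T_0$. There is a Borel
function $\rho:\R_+^2\to\R_+$ such that
\begin{equation}\label{rho}
\left\{
\begin{aligned}
&\int_{[0,T]\times\R_+}\rho(t,s)\,u(\dd t,\dd s)<\infty
&&\text{for every }T>0,\\
&\rho(t,s)=\E[\lambda_t\mid S_{t-}=s]
&&u(t,\dd s)\,\dd t\text{-almost everywhere,}
\end{aligned}
\right.
\end{equation}
and $u$ is a weak solution of
\begin{gather}
\partial_tu+\partial_su+\rho\,u=0,\label{pde}\\
u(\dd t,0)=\Bigl(\int_{\R_+}\rho(t,s)\,u(t,\dd s)\Bigr)\dd t
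+u^{in}(\{0\})\,\delta_0(\dd t),\label{bound}\\
u(0,\dd s)=\1_{s>0}\,u^{in}(\dd s).\label{init}
\end{gather}
This means that every test function $\varphi$ satisfies
\begin{equation}\label{weak}
\int D\varphi\,\dd u
+\int\bigl[\varphi(t,0)-\varphi(t,s)\bigr]\rho(t,s)\,u(\dd t,\dd s)
+\int\varphi(0,s)\,u^{in}(\dd s)=0 .
\end{equation}
\end{thm}

The three terms of \eqref{weak} are the three terms of \eqref{last}, integrated
along the characteristics. The intensity may be unbounded or discontinuous, and
it may depend on the whole past. The law $u^{in}$ is arbitrary. An atom of
$u^{in}$ at $0$ needs no separate treatment.

\subsection{The boundary and initial values}

In \cite{CCDR}, the left-hand sides of \eqref{bound} and \eqref{init} also have
a meaning of their own. The measure $u(0,\dd s)$ is the expectation of
\eqref{Ut} at $t=0$. For $s\ge0$, the measure $u(\dd t,s)$ is the expectation of
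\begin{equation}\label{Us}
U(\dd t,s)=\sum_{i\ge0,\ T_i<\infty}\1_{0\le T_i+s\le T_{i+1}}\,
\delta_{T_i+s}(\dd t).
\end{equation}
The proof of Theorem \ref{thmMain} does not use these measures. For
completeness, we recover their properties from the same lemma.

\begin{prop}\label{propTrace}
Under the assumptions of Theorem \ref{thmMain}, each measure $u(\dd t,s)$ is
locally finite, and $u(\dd t,s)\,\dd s=u(t,\dd s)\,\dd t$. Moreover,
\eqref{bound} and \eqref{init} hold as equalities of measures.
\end{prop}

\section{Illustration on two examples}\label{secEx}

The proof of Lemma \ref{lemVoid} uses the \emph{frozen intensity}
$\ell(r)=\Lambda(r,N\cap(-\infty,c])$, $r>c$. This is the curve that $\lambda$
follows as long as no spike occurs after $c$.

\paragraph{Renewal process}
If $\lambda_t=p(S_{t-})$, then $\ell(r)=p(r-b)$, where $b$ is the last spike in
$(-\infty,c]$. For inter-spike intervals that are uniform on $(0,1)$, the hazard
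rate is $p(s)=1/(1-s)$ for $s<1$. So the frozen intensity may fail to be locally
integrable even in a simple model, and the proof allows for this.

\paragraph{Linear Hawkes process}
If $\lambda_t=\mu+\sum_{z\in N,\,z<t}h(t-z)$, then
$\ell(r)=\mu+\sum_{z\in N,\,z\le c}h(r-z)$. The process has a long memory, but
all of it is known at time $c$. Put $v(t,s)=\P(S_{t-}\ge s)=\P(L_t\le t-s)$.
Then \eqref{silence} is the integrated form, along the line $t-s=a$, of
\[
\partial_tv+\partial_sv+\E[\lambda_t\mid S_{t-}\ge s]\,v=0,
\]
which is the equation studied in \cite[Section 4.3]{CCDR}.

\section*{Conclusion}

For a spike train built by thinning and satisfying $(\mathcal A_{T_0})$ and
$(\mathcal A_\lambda)$, the age-structured system follows from the law of a
single spike, the first one after a deterministic time. In martingale language,
Lemma \ref{lemVoid} is the compensation formula for the integrands
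$\1_{L_r\le a<r}$. These integrands count at most one spike, so for them the
formula reduces to the derivative of an exponential. They also determine the law
of the age. This is why the general formula, and the random PDE to which it is
usually applied, can be left out.

\appendix

\section{Proofs of the results}

Besides \eqref{void}--\eqref{indep}, we use only basic measure theory: the
theorems of Fubini and Radon--Nikodym, monotone convergence, and the fact that a
finite signed measure on $\R$ is determined by its values on the half-lines
$(-\infty,a]$.

\subsection{Proof of Lemma \ref{lemVoid}}\label{appVoid}

Let $\xi=N\cap(-\infty,c]$ and $\ell(r)=\Lambda(r,\xi)$. Let
$\tau\in(c,\infty]$ be the first point of $N$ after $c$. For $c<r\le\tau$ we have
$N\cap(-\infty,r)=\xi$, hence $\lambda_r=\ell(r)$. By \eqref{thin}, $\tau$ is
therefore the smallest abscissa of a point of $\Pi^c$ under the graph of $\ell$,
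and $\tau=\infty$ if there is no such point.

By \eqref{indep}, conditioning on $\xi$ amounts to fixing $\ell$ and integrating
over $\Pi^c$. So \eqref{void} gives, for almost every $\xi$ and all $r\ge c$,
\[
\P(\tau>r\mid\xi)=\P(\tau\ge r\mid\xi)=Z(r),\qquad
Z(r):=\exp\Bigl(-\int_c^r\ell(y)\,\dd y\Bigr).
\]
The first expression is right-continuous in $r$ and the second is
left-continuous. Hence $Z$ is continuous, even if the integral diverges. As long
as $Z(t)>0$, the function $\ell$ is integrable on $(c,t)$ and the chain rule
gives
\[
Z(t)+\int_c^t\ell(r)Z(r)\,\dd r=1 .
\]
If $Z$ reaches $0$, this identity extends by continuity to its first zero, and
neither term changes afterwards. It thus holds for all $t>c$. Since
$\lambda_r=\ell(r)$ on $\{\tau\ge r\}$, it reads
\[
\P(\tau\ge t\mid\xi)
+\int_c^t\E\bigl[\lambda_r\1_{\tau\ge r}\mid\xi\bigr]\dd r=1 .
\]
Multiply by $\1_{T_0\le a}$, which is a function of $\xi$, and take
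expectations. This gives \eqref{silence}, because
$\{T_0\le a\}\cap\{\tau\ge r\}=\{L_r\le a\}$ for every $r>c$. \qed

\subsection{Proof of Proposition \ref{propLast}}\label{appLast}

By $(\mathcal A_{T_0})$ and $(\mathcal A_\lambda)$, each side of \eqref{last} is
the integral of $f$ against a finite signed measure on $\R$. It is thus enough
to take $f=\1_{(-\infty,a]}$. Since $L_r\le r$, we then have
$f(r)-f(L_r)=-\1_{L_r\le a<r}$. For $a\ge t$, \eqref{last} reads $1=1$. For
$a<t$, it is \eqref{silence}. \qed

\subsection{Proof of Theorem \ref{thmMain}}\label{appThm}

We define $\rho$ as in \cite[Proposition 5.1]{BS}. The measure
$A\mapsto\int_0^\infty\E[\lambda_t\1_A(t,S_{t-})]\,\dd t$ on $\R_+^2$ vanishes on
$u$-null sets. Like $u$, it is finite on each strip $[0,T]\times\R_+$. Let $\rho$
be its density with respect to $u$. The first line of \eqref{rho} holds, and
\begin{equation}\label{RN}
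\int g\,\rho\,\dd u=\int_0^\infty\E\bigl[\lambda_t\,g(t,S_{t-})\bigr]\dd t
\end{equation}
for every bounded Borel function $g$ that vanishes for large $t$. Take
$g(t,s)=\1_B(t)\1_{s\le q}$, with $B$ a bounded Borel set and $q$ rational. It
follows that, for almost every $t$, we have $\E[\lambda_t]<\infty$ and
$\E[\rho(t,S_{t-})\1_{S_{t-}\le q}]=\E[\lambda_t\1_{S_{t-}\le q}]$ for all
rational $q$. This gives the second line of \eqref{rho}.

Now let $\varphi$ be a test function that vanishes for $t\ge T$. Apply
\eqref{last} to $f(b)=(D\varphi)(t,t-b)$, extended by $0$ for $b>t$. Integrate
over $t>0$, then use \eqref{char}:
\begin{align*}
\int D\varphi\,\dd u
&=\E\int_0^\infty(D\varphi)(t,t-T_0)\,\dd t\\
&\qquad+\int_0^\infty\E\Bigl[\lambda_r\int_r^\infty
\bigl((D\varphi)(t,t-r)-(D\varphi)(t,t-L_r)\bigr)\dd t\Bigr]\dd r\\
&=-\E[\varphi(0,-T_0)]
-\int_0^\infty\E\bigl[\lambda_r\bigl(\varphi(r,0)-\varphi(r,S_{r-})\bigr)\bigr]\dd r .
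\end{align*}
Fubini's theorem applies because the triple integral of the absolute value is at
most $2T\|D\varphi\|_\infty\,\E\int_0^T\lambda_r\,\dd r$. By \eqref{RN} with
$g(t,s)=\varphi(t,0)-\varphi(t,s)$, this is \eqref{weak}. \qed

\subsection{Proof of Proposition \ref{propTrace}}\label{appTrace}

We first compute the mean number of spikes by counting occupied cells, as in the
classical proof of Korolyuk's theorem (see \cite[Section 3.3]{DVJ}). For
$0\le a<t$, Lemma \ref{lemVoid} says that
\[
\P\bigl(N\cap(a,t)\ne\emptyset\bigr)
=\int_a^t\E[\lambda_r\1_{L_r\le a}]\,\dd r .
\]
Cut $(0,T)$ into $2^n$ open cells of equal length. Let $K_n$ be the number of
cells that meet $N$, and let $a_n(r)$ be the left end of the cell containing $r$.
Summing over the cells gives
\begin{equation}\label{cells}
\E[K_n]=\int_0^T\E\bigl[\lambda_r\1_{L_r\le a_n(r)}\bigr]\dd r .
\end{equation}
By \eqref{void} and \eqref{thin}, almost surely no positive spike is an end of a
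cell. So $K_n$ increases to the number $N_T$ of spikes in $(0,T]$. Also,
$a_n(r)$ increases to $r>L_r$ for almost every $r$. By monotone convergence,
\begin{equation}\label{mean}
\E[N_T]=\int_0^T\E[\lambda_r]\,\dd r<\infty .
\end{equation}

By \eqref{Us}, $U([0,T],s)\le1+N_T$, so $u(\dd t,s)$ is locally finite. The
substitution $t=T_i+s$ in each term of \eqref{Ut} and \eqref{Us} gives
$U(t,\dd s)\,\dd t=U(\dd t,s)\,\dd s$, and the same identity follows for the
expectations. At $t=0$, \eqref{Ut} equals $\1_{T_0<0}\,\delta_{-T_0}$, which
gives \eqref{init}. At $s=0$, \eqref{Us} equals
$\1_{T_0=0}\,\delta_0+\sum_{z\in N,\,z>0}\delta_z$. By \eqref{mean}, its
expectation is $u^{in}(\{0\})\,\delta_0(\dd t)+\E[\lambda_t]\,\dd t$. Finally,
$\E[\lambda_t]=\int\rho(t,s)\,u(t,\dd s)$ for almost every $t$ by \eqref{rho},
which gives \eqref{bound}. \qed

\begin{remark}\label{remExpl}
Suppose that the successive spikes $T_1<T_2<\cdots$ produced by the algorithm
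are allowed to accumulate at a finite time, and set $\lambda=0$ from that time
on. Properties \eqref{thin} and \eqref{indep} still hold, and each $c\ge0$ is
still followed by a first spike or by none. The proof of Lemma \ref{lemVoid} is
therefore unchanged, with $\ell=0$ if the accumulation has occurred by time $c$.
Then \eqref{cells} gives $\E[N_T]\le\int_0^T\E[\lambda_r]\,\dd r$. Under
$(\mathcal A_\lambda)$, accumulation thus has probability zero.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC}
A.~Bentata and R.~Cont,
Mimicking the marginal distributions of a semimartingale,
arXiv:0910.3992.

\bibitem{Bre}
P.~Br\'emaud,
\emph{Point Processes and Queues: Martingale Dynamics},
Springer, 1981.

\bibitem{BM}
P.~Br\'emaud and L.~Massouli\'e,
Stability of nonlinear Hawkes processes,
\emph{Ann. Probab.} \textbf{24} (1996), 1563--1588.

\bibitem{BS}
G.~Brunick and S.~Shreve,
Mimicking an It\^o process by a solution of a stochastic differential equation,
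\emph{Ann. Appl. Probab.} \textbf{23} (2013), 1584--1628.

\bibitem{Che}
J.~Chevallier,
Mean-field limit of generalized Hawkes processes,
\emph{Stochastic Process. Appl.} \textbf{127} (2017), 3870--3912;
arXiv:1510.05620.

\bibitem{CCDR}
J.~Chevallier, M.~J.~C\'aceres, M.~Doumic and P.~Reynaud-Bouret,
Microscopic approach of a time elapsed neural model,
\emph{Math. Models Methods Appl. Sci.} \textbf{25} (2015), 2669--2719;
arXiv:1506.02361. Numbers refer to the arXiv version.

\bibitem{DVJ}
D.~J.~Daley and D.~Vere-Jones,
\emph{An Introduction to the Theory of Point Processes}, Vol.~I,
2nd ed., Springer, 2003.

\bibitem{GK}
W.~Gerstner and W.~Kistler,
\emph{Spiking Neuron Models: Single Neurons, Populations, Plasticity},
Cambridge University Press, 2002.

\bibitem{Gyo}
I.~Gy\"ongy,
Mimicking the one-dimensional marginal distributions of processes having an
It\^o differential,
\emph{Probab. Theory Related Fields} \textbf{71} (1986), 501--516.

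\bibitem{Hat}
T.~Hattori,
Point process with last-arrival-time dependent intensity and 1-dimensional
incompressible fluid system with evaporation,
arXiv:1409.5117.

\bibitem{LL}
M.~Larsson and S.~Long,
Markovian projections for It\^o semimartingales with jumps,
arXiv:2403.15980.

\bibitem{LS}
P.~A.~W.~Lewis and G.~S.~Shedler,
Simulation of nonhomogeneous Poisson processes by thinning,
\emph{Naval Res. Logist. Quart.} \textbf{26} (1979), 403--413.

\bibitem{Oga}
Y.~Ogata,
On Lewis' simulation method for point processes,
\emph{IEEE Trans. Inform. Theory} \textbf{27} (1981), 23--31.

\bibitem{PPS}
K.~Pakdaman, B.~Perthame and D.~Salort,
Dynamics of a structured neuron population,
\emph{Nonlinearity} \textbf{23} (2010), 55--75.

\end{thebibliography}

\end{document}
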